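# Enumerating Minimal Partial Answers to Ontology-Mediated Queries with Little Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider ontology-mediated queries (OMQs) whose ontology is a set of guarded TGDs and whose query is an acyclic and free-connex acyclic conjunctive query (CQ). Lutz and Przybyłko showed that their minimal partial answers can be enumerated with linear preprocessing and constant delay. They asked whether constant working memory suffices and whether unions of CQs can be admitted. We show that constant memory suffices if every TGD with existential variables has at most one frontier variable, which covers the description logic $\mathcal{ELI}$. For arbitrary guarded TGDs, memory $O(\|D\|^{1-\varepsilon})$ suffices, where $\varepsilon>0$ depends on the OMQ. We also extend the enumeration result to unions of acyclic and free-connex acyclic CQs, using linear memory. All three results hold with a single wildcard and with multi-wildcards. Whether constant memory suffices for all guarded TGDs remains open.

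## 1 Introduction

An ontology can assert that an object exists without naming it. The traditional answers to an ontology-mediated query (OMQ) cannot mention such objects. Lutz and Przybyłko [10] therefore introduced *minimal partial answers*, in which wildcards stand for unnamed objects and no wildcard can be made more specific. In the *multi-wildcard* version, an answer can also say that two wildcards denote the same object.

The main result of [10] concerns ontologies formulated as guarded tuple-generating dependencies (TGDs), together with conjunctive queries (CQs) that are acyclic and free-connex acyclic. For such OMQs, both kinds of minimal partial answers can be enumerated with linear preprocessing and constant delay, that is, in $\mathsf{DelayC_{lin}}$ [10, Theorems 5.2 and 6.1]. Complete answers can even be enumerated in $\mathsf{CD{\circ}Lin}$, where the enumeration phase writes only to constantly many registers. The algorithms for partial answers need much more. One modifies precomputed lists of linear size, and the other stores answers, of which there may be polynomially many.

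The first aim of this paper is to reduce this memory. Whether it can be made constant is posed as an open question in [10]. The subsequent work on functional roles [11] uses the algorithms of [10] as a black box and also attains only $\mathsf{DelayC_{lin}}$ for partial answers. The difficulty is visible already in $\mathcal{ELI}$.

**Example 1.1.** Let the ontology consist of
$$\mathsf{Prof}(x)\to\exists y\exists z\;\mathsf{Member}(x,y)\wedge\mathsf{Teaching}(y)\wedge\mathsf{Research}(y)\wedge\mathsf{In}(y,z),$$
and let $q(x_1,\dots,x_5)$ be
$$\mathsf{Member}(x_1,x_2)\wedge\mathsf{Teaching}(x_2)\wedge\mathsf{In}(x_2,x_3)\wedge\mathsf{In}(x_4,x_3)\wedge\mathsf{Research}(x_4)\wedge\mathsf{Member}(x_5,x_4).$$
For every professor $a$, the tuple $(a,*,*,*,a)$ is a partial answer. It is minimal exactly if no complete answer starts and ends with $a$. This is a question about cycles in the data. For a similar OMQ, answering it for all $a$ in linear time would refute the triangle conjecture [10, Theorem 5.1]. So we cannot expect to settle minimality during preprocessing.

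The second aim is to admit unions of CQs (UCQs), another extension proposed in [10]. Without ontologies, unions of acyclic and free-connex acyclic CQs can be enumerated with constant delay [5]. For partial answers there is an additional obstacle: an answer to one disjunct can destroy the minimality of an answer to another. The recent work [6] treats TGDs as constraints on the data and concerns complete answers. We are not aware of earlier results on either of our two aims.

Our results are as follows. In every row, the TGDs are guarded, every CQ is acyclic and free-connex acyclic, preprocessing is linear, and the delay is constant. The *frontier width* $r$ is the largest number of frontier variables in a TGD with existential variables, taken to be at least $1$. The entries bound the working memory, and $\varepsilon>0$ depends on the query.

| Query | Frontier width | Single wildcard | Multi-wildcards | Theorem |
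|---|---|---|---|---|
| CQ | $r=1$, e.g. $\mathcal{ELI}$ | $O(1)$ | $O(1)$ | 5.1 |
| CQ | any $r$ | $O(\Vert D\Vert^{1-1/r})$ | $O(\Vert D\Vert^{1-\varepsilon})$ | 6.1 |
| UCQ | any $r$ | $O(\Vert D\Vert)$ | $O(\Vert D\Vert)$ | 7.1 |

In Section 3, we describe partial answers by constantly many acyclic joins. This builds on three ideas from [10]: a finite substitute for the chase, the treatment of the parts of a query that are mapped to nulls as units, and the grouping of multi-wildcard tuples by their single-wildcard version.

In Section 4, we show that a constant fraction of the minimal partial answers to a CQ can always be enumerated in $\mathsf{CD{\circ}Lin}$. These answers can fill the pauses of a second algorithm, by the interleaving technique of Deep, Hu, and Koutris [7]. It then suffices to bound the *total* time of the second algorithm.

Sections 5 and 6 provide such algorithms with constant and sublinear memory. They recompute information about minimality when it is needed and charge the cost to distinct answers. Section 7 treats unions, as well as frontier-guarded TGDs with acyclic bodies. Proofs of the more routine lemmas are in the appendix.

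## 2 Preliminaries

**Ontology-Mediated Queries.** We use the framework of [10]. Databases contain only constants, while instances may also contain nulls. We never call a null a constant. A TGD is a constant-free rule $\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$ with *frontier variables* $\bar x$. It is *guarded* if its body is empty or has an atom that contains all body variables. An *ontology* $\mathcal O$ is a finite set of TGDs, and $\mathsf{ch}_{\mathcal O}(D)$ is the chase of $D$ with $\mathcal O$. Ontologies in $\mathcal{ELI}$ have frontier width $1$, also when role inclusions are added.

A CQ is *acyclic* if it has a join tree. It is *free-connex acyclic* if it has a join tree after adding an atom whose variables are the answer variables. A UCQ is a disjunction of CQs with the same answer variables. An OMQ is a triple $Q=(\mathcal O,\mathbf S,q)$, evaluated on databases $D$ over the schema $\mathbf S$. We write $(\mathbb G,\mathbb{CQ})$ and $(\mathbb G,\mathbb{UCQ})$ for the OMQs with guarded TGDs whose query is a CQ and a UCQ, respectively.

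Throughout, **every CQ in $q$ is acyclic and free-connex acyclic**. Let $X$ be the set of answer variables. Each of them occurs in every CQ in $q$, and as in [10] we assume without loss of generality that none is repeated in the answer tuple. Let $k\ge2$ bound both $|X|$ and the number of atoms in each CQ, and let $m=\|D\|\ge 2$. Constants hidden in $O(\cdot)$ depend computably on $Q$ alone.

**Partial Answers.** We write a wildcard tuple as a pair $(\alpha,\sim)$. Here $\alpha$ maps some $P\subseteq X$ to constants of $D$, and $\sim$ is an equivalence relation on $X\setminus P$ that specifies which wildcards are equal. With multi-wildcards, every $\sim$ is *allowed*. With a single wildcard, only the identity relation $\mathrm{id}$ is allowed.

A map $h$ on $X$ *fits* $(\alpha,\sim)$ if it extends $\alpha$ and $x\sim y$ implies $h(x)=h(y)$. A pair with allowed $\sim$ is a *partial answer* if, in every model of $\mathcal O$ that contains $D$, some answer to $q$ fits it.

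We write $(\alpha',\sim')\preceq(\alpha,\sim)$ if $\alpha'$ extends $\alpha$ and, whenever $x\sim y$, either $x\sim'y$ or $\alpha'$ maps $x$ and $y$ to the same constant. Thus one moves down by replacing wildcards with constants and by identifying wildcards, as in [10]. The *minimal partial answers* are the $\preceq$-minimal ones.

**Machine Model.** As in [10], we use a unit-cost RAM with zero-initialized registers of $O(\log m)$ bits. It sorts in linear time and has constant-time lookup tables indexed by tuples of constant length. Multiplication and division take constant time after linear preprocessing [9].

Everything built during preprocessing is *read-only* afterwards. An algorithm has *working memory* $O(s)$ if its enumeration phase writes only to an array of $O(s)$ registers. Thus $\mathsf{CD{\circ}Lin}$ means linear preprocessing, constant delay, and working memory $O(1)$.

**Acyclic Joins.** A *relation* is a set of assignments, called tuples, to a set of variables, its *scheme*. A join of relations is *acyclic* if the schemes have a join tree. The *separator* of an edge is the intersection of its two schemes. We identify a join with its result. An input tuple is *dangling* if no result tuple extends it.

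A set $Y$ of variables of an acyclic join is *admissible* if the schemes together with $Y$ have a join tree. Examples are any subset of a scheme and the union of the schemes of a subtree. In a product of variable-disjoint joins, any union of admissible sets, one for each factor, is admissible.

The following is standard. Points 1 and 2 go back to [2, 13], and Point 3 uses the dynamic program behind ranked enumeration [12].

**Lemma 2.1.** *Fix the schemes of an acyclic join, and let the relations have total size $O(m)$.*

1. *Delete the edges with empty separator from the join tree, root the resulting trees, and list them one after another, each in preorder. Order the variables by first occurrence, breaking ties arbitrarily. The join can be enumerated in $\mathsf{CD{\circ}Lin}$ in the corresponding lexicographic order.*
2. *Let $Y$ be admissible. After linear preprocessing, the result tuples that extend a given assignment to $Y$ can be counted in constant time, and enumerated with constant delay and constant working memory.*
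3. *Let each input tuple have a polynomially bounded nonnegative integer score. The result tuples whose product of scores is at least a given $\theta>0$ can be listed in time linear in $m$ plus their number.*

In particular, membership in an acyclic join can be tested in constant time.

## 3 From Partial Answers to Acyclic Joins

This section describes the part of the preprocessing that all our algorithms share. We first replace the chase by a finite instance. The construction is a variant of the query-directed chase of [10] that keeps track of the frontier width $r$.

**Lemma 3.1.** *Given $D$, one can compute in time $O(m)$ an instance $I$ over the constants of $D$ such that a wildcard tuple is a partial answer if and only if some answer to $q$ on $I$ fits it. The facts of $I$ that contain nulls are partitioned into* gadgets. *Each gadget has constant size and contains at most $r$ constants, and distinct gadgets share no null.*

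Quantified variables are then removed in the usual way [2, 3].

**Lemma 3.2.** *For every CQ $p$ in $q$, one can compute in time $O(m)$ an acyclic join with result $p(I)$ and at most $k$ relations. Each of their tuples consists of elements of a single fact of $I$.*

An answer to $q$ on $I$ is called a *match*. Its *shadow* is its restriction to the variables that it maps to constants. A shadow is *maximal* if no other shadow extends it. A pair $(\alpha,\sim)$ is *valid* if it is fitted by a match with shadow exactly $\alpha$.

**Keys.** Assume for now that $q$ is a CQ. Let $T$ be the join tree from Lemma 3.2, with scheme $X_v$ and relation $R_v$ at node $v$. Let $A_P$ be the set of shadows with domain $P$, and let $N=\sum_{P\subseteq X}|A_P|$.

Fix $P$ and an equivalence relation $\sim$ on $X\setminus P$. Call two variables of $X\setminus P$ adjacent if they are $\sim$-equivalent or occur in a common scheme. The connected components are the *pieces* of $(P,\sim)$. The *boundary* $\partial G$ of a piece $G$ consists of the variables in $P$ that share a scheme with a variable of $G$. Every scheme that meets $G$ is contained in $G\cup\partial G$.

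A *local match* for $G$ maps $G$ to nulls and $\partial G$ to constants, gives equal values to $\sim$-equivalent variables, and satisfies every $R_v$ whose scheme meets $G$. If $\gamma$ is its restriction to $\partial G$, then $(P,\sim,G,\gamma)$ is a *key*.

Let $T_P$ be obtained from $T$ by contracting all edges whose separator is not contained in $P$. A node $U$ of $T_P$ is of one of two kinds.

- A *plain node* is a node $v$ of $T$ with $X_v\subseteq P$. It keeps its scheme, and $R_U$ consists of the null-free tuples of $R_v$.
- A *null node* consists of all nodes of $T$ whose scheme meets a fixed piece $C$ of $(P,\mathrm{id})$. Its scheme is $\partial C$, and $R_U$ consists of the $\gamma$ such that $(P,\mathrm{id},C,\gamma)$ is a key.

**Lemma 3.3.**

1. *There are $O(m)$ keys, they can be computed in time $O(m)$, and each contains at most $r$ distinct constants.*
2. *$T_P$ is a join tree, and the join of its relations is $A_P$.*
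3. *For $\alpha\in A_P$, the pair $(\alpha,\sim)$ is valid if and only if $(P,\sim,G,\alpha|_{\partial G})$ is a key for every piece $G$.*

*Proof.* A tuple of $R_v$ that contains a null lies in the gadget of that null. Since a piece is connected, every local match lies in one gadget, boundary included. Trying all maps into each gadget gives Point 1.

Contracting edges and deleting variables preserves join trees. For the remaining claims, note that a match with shadow $\alpha$ that fits $(\alpha,\sim)$ restricts to a local match for each piece. Conversely, let $\alpha$ satisfy the plain nodes and take, for each piece, a local match that agrees with $\alpha$. Each scheme of $T$ meets at most one piece, so the union of these maps is a match with shadow $\alpha$ that fits $(\alpha,\sim)$. ∎

We call the keys in Point 3 the *keys of* $(\alpha,\sim)$.

**Candidates.** The next lemma applies to UCQs as well. A *candidate of* a shadow $\alpha$ is a valid pair $(\alpha,\sim)$ with $\sim$ allowed such that no strictly coarser allowed relation gives a valid pair. A shadow $\beta$ *improves* $(\alpha,\sim)$ if $\beta\neq\alpha$ and some match with shadow $\beta$ fits $(\alpha,\sim)$. In this case $\beta$ properly extends $\alpha$.

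**Lemma 3.4.** *The minimal partial answers are exactly the candidates that no shadow improves. Every shadow has at least one candidate. Computing the candidates of a shadow and testing whether a given shadow improves a given pair take constant time.*

*Proof.* Let $(\alpha,\sim)$ be a minimal partial answer and $h$ any match that fits it. Take the shadow of $h$ together with the equalities among its nulls, or with $\mathrm{id}$ in the single-wildcard case. This is a partial answer $\preceq(\alpha,\sim)$, hence equal to it. So $(\alpha,\sim)$ is valid and not improved. It is a candidate, because a coarser allowed relation that is valid would give a smaller partial answer.

Conversely, let $(\alpha,\sim)$ be an unimproved candidate, and let $h$ be a match that fits a partial answer $(\alpha',\sim')\preceq(\alpha,\sim)$. Then $h$ fits $(\alpha,\sim)$, so its shadow is $\alpha$ and $\alpha'=\alpha$. Thus $(\alpha,\sim')$ is valid, which forces ${\sim'}={\sim}$.

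The pair $(\alpha,\mathrm{id})$ is valid for every shadow $\alpha$, so candidates exist. Validity is tested in constant time by applying Lemma 3.3 to each CQ in $q$. Finally, a proper extension $\beta$ of $\alpha$ improves $(\alpha,\sim)$ exactly if two conditions hold. Every $\sim$-class is either disjoint from the domain of $\beta$ or mapped by $\beta$ to a single constant, and $\beta$ is valid with the classes of the first kind. ∎

In particular, all candidates of a maximal shadow are minimal partial answers. With a single wildcard, the minimal partial answers are just the maximal shadows.

For a CQ, minimality depends only on keys. A shadow $\beta$ *kills* the key $(P,\sim,G,\gamma)$ if its domain contains $P$ and meets $G$, it extends $\gamma$, and it improves $(\beta|_P,\sim)$. The keys killed by $\beta$ can be computed in constant time.

**Lemma 3.5.** *Let $q$ be a CQ and $(\alpha,\sim)$ a candidate.*

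1. *A shadow that improves $(\alpha,\sim)$ kills the key of $(\alpha,\sim)$ at every piece that meets its domain.*
2. *If some shadow kills a key of $(\alpha,\sim)$, then $(\alpha,\sim)$ is not minimal.*

*Proof.* Point 1 holds by definition. For Point 2, let $h$ witness validity of $(\alpha,\sim)$, and let the match $h'$ witness that the key at $G$ is killed. The two agree on $\partial G$. Replacing $h$ by $h'$ on $G$ therefore gives a match. It fits $(\alpha,\sim)$ and maps a variable of $G$ to a constant, so its shadow improves $(\alpha,\sim)$. ∎

**Subtrees and Weights.** Let $q$ be a CQ and fix $P$. For $P'\supseteq P$, every edge of $T_P$ is an edge of $T_{P'}$. For a subtree $W$ of $T_P$, let $A_{P'}[W]$ be the join of the nodes of $T_{P'}$ that lie inside $W$. Put
$$B=\bigcup_{P'\supseteq P}A_{P'},\qquad B[W]=\bigcup_{P'\supseteq P}A_{P'}[W].$$
The join $A_{P'}[W]$ depends only on which variables occurring inside $W$ belong to $P'$. Moreover, disjoint subtrees share only variables from $P$. This gives the following mixing property.

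> **(M)** If a subtree $W$ is partitioned into subtrees $W_1,\dots,W_l$, then $B[W]$ consists exactly of the unions of tuples from $B[W_1],\dots,B[W_l]$ that agree on the separators. The same holds with $A_P$ in place of $B$.

Deleting an edge of $T_P$ leaves two subtrees, its *sides*. Let $W$ be a side and $\sigma$ an assignment defined on the separator of the edge. We write $c_W(\sigma)$ and $\hat c_W(\sigma)$ for the number of tuples in $A_P[W]$ and in $B[W]$, respectively, that agree with $\sigma$ on the separator. Both are available in constant time by Lemma 2.1.

The *outer sides* of a node $U$ are the subtrees that remain when $U$ is deleted. The *weight* of $t\in B[U]$ is
$$w(t)=\prod_{W\text{ outer side of }U}c_W(t).$$
For $t\in R_U$, this is the number of tuples in $A_P$ that extend $t$.

The tuples in $B[U]\setminus R_U$ are the *refinements* at $U$. Only null nodes have refinements. A tuple $t\in R_U$ is *dead* if a refinement at $U$ extends it, and that refinement then has the same weight as $t$. Two facts follow from (M).

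> **(D)** A shadow $\alpha\in A_P$ is maximal if and only if none of its restrictions to the nodes of $T_P$ is dead.
>
> **(W)** The total weight of all refinements, at all nodes, is at most $|B\setminus A_P|$.

For (W), complete each refinement in all possible ways by tuples from $A_P[W]$ on the outer sides $W$. The resulting shadows are pairwise distinct and lie in $B\setminus A_P$.

Each separator at $U$ is contained in a scheme of $A_{P'}[U]$. The weight is therefore a product of scores as in Lemma 2.1(3). Deleting the input tuples of score zero shows that the refinements of positive weight form constantly many acyclic joins.

## 4 From Total Time to Constant Delay

The purpose of this section is to prove that, for CQs, we may disregard the delay.

**Proposition 4.1.** *Let $q$ be a CQ. Suppose that, after linear preprocessing, the minimal partial answers can be listed without repetition in total time $O(N+m)$ with working memory $O(s)$, where $s\ge1$. Then they can be enumerated with linear preprocessing, constant delay, and working memory $O(s)$.*

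We use a variant of the interleaving lemma of [7]. Cut a run of an algorithm at its outputs into intervals of lengths $\ell_0,\ell_1,\dots$. The run has *excess* at most $E$ if $\sum_i\max(\ell_i-c,0)\le E$, for a constant $c$ that does not depend on the database.

**Lemma 4.2.** *Suppose that a set $F$ is enumerated with constant delay and a disjoint set $H$ is enumerated with excess $O(|F|+1)$. Then $F\cup H$ can be enumerated with constant delay, using the working memories of the two algorithms and constantly many further registers.*

*Proof.* Let the excess be at most $c'(|F|+1)$, and put $L=c+c'+1$. Run the algorithm for $H$. Whenever it has made $L$ steps since its last output or the last interruption, interrupt it and output the next element of $F$. When it halts, output the rest of $F$.

An interval of length $\ell$ causes at most $d=\lfloor\ell/L\rfloor$ interruptions, and $d\ge1$ implies $\ell-c\ge d(c'+1)$. So there are fewer than $|F|+1$ interruptions, and $F$ does not run out. ∎

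It remains to find a large set $F$. Although we cannot afford to identify all dead tuples during preprocessing, we can identify those of large weight.

**Lemma 4.3.** *Let $q$ be a CQ. In time $O(m)$, one can compute an acyclic join $Z$ that consists of maximal shadows and satisfies $N=O(|Z|)$.*

*Proof.* Assume $N>0$ and choose $P$ so as to maximize $2^{(k+2)|P|}|A_P|$. Then $N=O(|A_P|)$. Each of the fewer than $2^k$ proper supersets $P'$ of $P$ satisfies $|A_{P'}|\le 2^{-(k+2)}|A_P|$. Hence
$$|B\setminus A_P|\le|A_P|/4.$$

Let $M=O(m)$ be the total number of tuples in the relations of $T_P$, and put $\theta=|A_P|/(4M)$. By (W), at most $M$ refinements have weight at least $\theta$. We list them in time $O(m)$ using Lemma 2.1(3). This identifies all dead tuples of weight at least $\theta$.

Delete these tuples, and all tuples of weight below $\theta$, from the relations of $T_P$. Let $Z$ be the resulting join. By (D), it contains only maximal shadows.

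At most $M\theta=|A_P|/4$ members of $A_P$ use a tuple of weight below $\theta$. At most $|B\setminus A_P|\le|A_P|/4$ members are not maximal. Hence $|Z|\ge|A_P|/2$. ∎

*Proof of Proposition 4.1.* Compute $N$. If $N\le m$, run the given algorithm during preprocessing and store its output.

Otherwise, let $F$ be the set of candidates of the shadows in $Z$. These are minimal partial answers, they can be enumerated in $\mathsf{CD{\circ}Lin}$, and $N=O(|F|)$. Run the given algorithm, suppressing each output whose shadow is in $Z$. The test takes constant time, so the total time and hence the excess is $O(|F|)$. Apply Lemma 4.2. ∎

## 5 Enumeration with Constant Memory

We now answer the question of [10] for frontier width $1$.

**Theorem 5.1.** *Let $Q\in(\mathbb G,\mathbb{CQ})$ be acyclic and free-connex acyclic, with an ontology of frontier width $1$. Then the minimal partial answers to $Q$ can be enumerated in $\mathsf{CD{\circ}Lin}$, both with a single wildcard and with multi-wildcards. In particular, this holds for $\mathcal{ELI}$-ontologies.*

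By Proposition 4.1, it suffices to achieve total time $O(N+m)$. We treat each $P\subseteq X$ separately and output the minimal candidates of the shadows in $A_P$. Every key now contains at most one constant, so only constantly many keys are relevant once that constant is known. In Example 1.1, we scan all answers that start with $a$ and remember whether one of them also ends with $a$.

**Preprocessing phase.** Delete the edges with empty separator from $T_P$ and root the resulting trees. List the nodes with nonempty scheme as $U_1,\dots,U_n$, tree by tree and in preorder. Choose a variable $z_i$ in the scheme of $U_i$, shared with the parent of $U_i$ if there is one.

Let $Y_i$ consist of $z_i$ and the schemes of $U_1,\dots,U_{i-1}$, and put $Y_{n+1}=P$. By Lemma 2.1(1), we can enumerate $A_P$ in a lexicographic order in which every $Y_i$ is an initial segment of the variables.

The *level* of a set $P'\supsetneq P$ is the least $i$ such that $U_i$ is a null node whose piece meets $P'$. If there is no such $i$, the level is $n+1$.

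**Lemma 5.2.** *If $P'$ has level $i$, then $Y_i$ is admissible for $A_{P'}$.*

*Proof.* The edges with empty separator are the same in $T_P$ and $T_{P'}$. Deleting them presents $A_{P'}$ as a product of variable-disjoint joins. The nodes $U_1,\dots,U_{i-1}$ are nodes of $T_{P'}$ with unchanged schemes. In each factor, the part of $Y_i$ is therefore empty, or the single variable $z_i$, or the union of the schemes of a subtree. ∎

We prepare the data structure of Lemma 2.1(2) for all these pairs $A_{P'},Y_i$.

**Enumeration phase.** We maintain sets of keys $K_1,\dots,K_{n+1}$. For each $\alpha\in A_P$, in the chosen order, we do the following.

1. For each $i$ such that $\alpha$ is the first tuple or differs from its predecessor on $Y_i$, recompute $K_i$. To do so, empty $K_i$ and scan all $\beta\in A_{P'}$ that extend $\alpha|_{Y_i}$, for all $P'$ of level $i$. Add every key killed by such a $\beta$ whose first component is $P$ and whose constants all occur in $\alpha|_{Y_i}$.
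2. Output the candidates of $\alpha$ that have no key in $K_1\cup\dots\cup K_{n+1}$.

**Lemma 5.3.** *The algorithm outputs exactly the minimal candidates of the shadows in $A_P$, without repetition, in time $O(N+1)$ and with constant working memory.*

*Proof.* A candidate with a key in some $K_i$ is not minimal, by Lemma 3.5(2).

Conversely, let the candidate $(\alpha,\sim)$ be improved by $\beta\in A_{P'}$, and let $i$ be the level of $P'$. The restriction to $Y_i$ has not changed since $K_i$ was last recomputed, so $\beta$ was scanned at that time.

Suppose that $i\le n$. The piece $C$ of $U_i$ meets $P'$ and is contained in a piece $G$ of $(P,\sim)$. By Lemma 3.5(1), $\beta$ kills the key of $(\alpha,\sim)$ at $G$. We have $z_i\in\partial C\subseteq\partial G$. Since $r=1$, the only constant in this key is $\alpha(z_i)$, and so the key was added to $K_i$.

If $i=n+1$, take any piece that meets $P'$. Its key is killed by $\beta$ and was added to $K_i$, because $Y_i=P$. In both cases the candidate is suppressed.

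Each $K_i$ contains only keys over the at most $k$ constants of $\alpha|_{Y_i}$, so it has constant size. Tuples that agree on $Y_i$ are consecutive in the enumeration of $A_P$. Hence every $\beta\in B\setminus A_P$ is scanned at most once, and the total time is $O(|B|+1)$. ∎

Together with Lemma 3.4 and Proposition 4.1, this proves Theorem 5.1.

## 6 Enumeration with Sublinear Memory

For larger frontier width, a constant may occur in linearly many keys. Sublinear memory is nevertheless enough.

**Theorem 6.1.** *Let $Q\in(\mathbb G,\mathbb{CQ})$ be acyclic and free-connex acyclic, with an ontology of frontier width $r$. The minimal partial answers to $Q$ can be enumerated with linear preprocessing, constant delay, and working memory*

1. *$O(\|D\|^{1-1/r})$ in the case of a single wildcard;*
2. *$O(\|D\|^{1-\varepsilon})$ with $\varepsilon=1/(4k^3)$ in the case of multi-wildcards.*

By Theorem 5.1, we may assume $r\ge2$. Again we fix $P$ and aim at total time $O(N+m)$. The idea is that if both sides of an edge contribute many tuples, then their product is large enough to pay for repeated scans of each side. If there is no such edge, the shadow is nearly determined by a single node.

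Let $\rho\ge1$ be a threshold, to be chosen below. Consider an edge $e$ of $T_P$ with sides $W,W'$ and an assignment $\sigma$ to its separator. Call $(e,\sigma)$ *fat* if $c_W(\sigma)\ge\rho$ and $c_{W'}(\sigma)\ge\rho$. The fat pairs are listed during preprocessing. By (M), for every edge,
$$\sum_\sigma \hat c_W(\sigma)\,\hat c_{W'}(\sigma)\le N.\tag{1}$$
Call $t\in R_U$ *thin* if $c_W(t)<\rho$ for all outer sides $W$ of $U$.

Every $\alpha\in A_P$ is fat at some edge or thin at some node. Indeed, if it is fat at no edge, direct each edge away from a side $W$ with $c_W(\alpha)<\rho$. The directed tree has a sink, and $\alpha$ is thin there.

Fix an order on edges and nodes. The *center* of $\alpha$ is the first edge at which it is fat or, if there is none, the first node at which it is thin. It can be computed in constant time.

We also need a degree splitting in the style of [1].

**Lemma 6.2.** *Let a relation have $O(m)$ tuples, each with at most $d\ge1$ distinct constants. In linear time, one can give each tuple an* owner *so that every owner has $O(m^{1-1/d})$ tuples. An owner is a restriction of the tuple to one variable, or the empty assignment if the scheme is empty.*

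*Proof.* Call a constant frequent if it occurs in more than $m^{1-1/d}$ tuples. There are $O(m^{1/d})$ frequent constants. If a tuple contains an infrequent constant, restrict it to a variable that carries one. Otherwise choose any variable. An owner with a frequent constant has only tuples that consist of this constant and at most $d-1$ further frequent ones. There are $O(m^{(d-1)/d})$ such tuples. ∎

### 6.1 Single Wildcard

Put $s=\lceil m^{1-1/r}\rceil$ and $\rho=\lceil m^{1/r}\rceil\le s$. By (D), we must list the tuples of $A_P$ that have no dead restriction.

**Lemma 6.3.** *Let $W$ be a side of an edge, and let $\sigma$ be an assignment to its separator such that $c_W(\sigma)>0$ and $c_{W'}(\sigma)>0$ for the other side $W'$. There is a procedure $\mathsf{search}(W,\sigma)$ with working memory $O(s)$ that lists the tuples of $A_P[W]$ that extend $\sigma$ and have no dead restriction. It takes time $O(\rho\,\hat c_W(\sigma))$, and time $O(\hat c_W(\sigma))$ if $c_W(\sigma)\le s$.*

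*Proof.* Let $U$ be the endpoint of the edge in $W$, and let $W_1,\dots,W_l$ be the outer sides of $U$ inside $W$. Let $L$ be the precomputed list of the tuples of $R_U$ that extend $\sigma$ and have positive weight. Every tuple of $A_P[W]$ that extends $\sigma$ restricts to a member of $L$.

Cut $L$ into chunks of at most $s$ tuples. For each chunk, scan the refinements at $U$ of positive weight that extend $\sigma$, and mark in a bit vector the tuples of the chunk that they extend. Positions in $L$ are found by table lookup. The marked tuples are exactly the dead ones.

For each unmarked $t$ in the chunk, run $\mathsf{search}$ on $W_1,\dots,W_l$ in nested loops, starting from the restrictions of $t$ to their separators. Output the union of $t$ with each combination of results. At most one call per node is active at a time, so the memory is $O(s)$.

There are $O(\rho)$ chunks. If $c_W(\sigma)\le s$, then there is only one chunk, and also $c_{W_i}(t)\le s$ for all $i$ and $t\in L$. Let $\varphi=\rho$ in the general case and $\varphi=1$ in this special case.

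Each scanned refinement extends to a different tuple counted by $\hat c_W(\sigma)$. So all scans together take time $O(\varphi\,\hat c_W(\sigma))$. By induction, the nested loops for $t$ take time $O(\varphi\prod_i\hat c_{W_i}(t))$. Finally, $\sum_{t\in L}\prod_i\hat c_{W_i}(t)\le\hat c_W(\sigma)$ by (M). ∎

**Edge centers.** For each fat pair $(e,\sigma)$ with sides $W,W'$, run $\mathsf{search}(W,\sigma)$ and collect its results in a buffer of size $\rho$. Whenever the buffer is full, and once at the end, run $\mathsf{search}(W',\sigma)$, combine each result with each buffered tuple, and empty the buffer. Output the combinations whose center is $e$.

Omitting the argument $\sigma$, the time is
$$O\big(\rho\,\hat c_W+(c_W/\rho+1)\,\rho\,\hat c_{W'}+c_Wc_{W'}\big)=O(\hat c_W\hat c_{W'}),$$
because $\rho\le c_W\le\hat c_W$ and $\rho\le c_{W'}\le\hat c_{W'}$. By (1), this sums to $O(N)$.

**Node centers.** For a null node $U$, apply Lemma 6.2 to $R_U$ with $d=r$. For each owner, scan the refinements of positive weight that extend it, and mark those of its $O(s)$ tuples that they extend. By (W), there are at most $N$ such refinements, and each extends at most $k$ owners. This lists the tuples of $R_U$ that have positive weight and are not dead, in time $O(N+m)$. At a plain node no tuple is dead, so no marking is needed.

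For each thin tuple $t$ found in this way, run $\mathsf{search}$ on the outer sides of $U$ in nested loops. Output the combinations whose center is $U$. Since $\rho\le s$, the second bound of Lemma 6.3 applies, and $t$ costs $O(\prod_W\hat c_W(t))$. By (M), this sums to $O(N)$.

Every maximal shadow in $A_P$ is output exactly once, at its center. Proposition 4.1 now gives Theorem 6.1(1).

### 6.2 Multi-Wildcards

A piece may now meet both sides of an edge, so we cannot filter the sides separately. Instead, we partition $A_P$ into *batches* that involve few keys. Put
$$\delta=1/(2k^3),\qquad g=\lceil m^\delta\rceil,\qquad\rho=g^k.$$

Each batch has a constant-time membership test, and its candidates have $O(m^{1-\delta})$ keys in total. It also has a *scan*. This is a procedure that lists, without repetition, a set of shadows that includes the batch and all shadows extending a member of it. We process a batch by running its scan three times.

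1. Insert the keys of all candidates of members of the batch into a dictionary.
2. Mark the keys in the dictionary that are killed by a scanned shadow.
3. Output the candidates of members of the batch that have no marked key.

By Lemmas 3.4 and 3.5, this outputs exactly the minimal candidates of the batch.

The dictionary is a trie of constant depth and fan-out $O(m^{\delta/2})$ on the binary encodings of the keys. It has constant-time operations and occupies $O(m^{1-\delta/2})$ registers. After each batch we clear it using a list of the cells written. It remains to define batches whose scans take total time $O(N+m)$.

**Node centers.** Apply Lemma 6.2 to each $R_U$ with $d=k$. For each node $U$ and owner $o$, form the batch of all $\alpha$ with center $U$ whose restriction to $U$ has owner $o$. A thin tuple has weight at most $\rho^k$, so the batch has size
$$O(m^{1-1/k}\rho^k)=O(m^{1-1/(2k)})=O(m^{1-\delta}).$$
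Its scan lists all members of $B$ that extend $o$. These scans take total time $O(N+m)$.

**Edge centers.** Give each constant that occurs in more than $m/g$ keys a color of its own. Pack the other constants greedily into *shared* colors, so that each shared color occurs in $O(m/g)$ keys. There are $O(m)$ keys, so $O(g)$ colors suffice. Hence there are $O(\rho)$ maps $\kappa$ from $P$ to colors.

For each fat pair $(e,\sigma)$ and each $\kappa$, form the batch of all $\alpha$ that have center $e$, extend $\sigma$, and are colored according to $\kappa$. Consider the keys of this batch at a piece $G$. If $\kappa$ gives a shared color to a variable of $\partial G$, there are $O(m/g)$ such keys. Otherwise $\kappa$ determines the key. So the batch has $O(m^{1-\delta})$ keys.

The scan lists the members of $B$ that extend $\sigma$ and whose restriction to $P$ is colored according to $\kappa$. Let $W,W'$ be the sides of $e$. Run through the tuples of $B[W]$ that extend $\sigma$, and put those that agree with $\kappa$ into a buffer of size $\rho$. Whenever the buffer is full, and once at the end, run through the tuples of $B[W']$ that extend $\sigma$. Combine those that agree with $\kappa$ with all buffered tuples, and empty the buffer.

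One scan takes time $O(\hat c_W+(\hat c_W/\rho+1)\hat c_{W'})$ plus constant time per listed shadow. Every shadow is listed for at most one $\kappa$. The total over all $\kappa$ is therefore
$$O(\rho\,\hat c_W+\hat c_W\hat c_{W'}+\rho\,\hat c_{W'})=O(\hat c_W\hat c_{W'}).$$
By (1), this sums to $O(N)$.

The batches partition $A_P$, and the working memory is $O(m^{1-\delta/2})$. Proposition 4.1 gives Theorem 6.1(2).

## 7 Enumeration for Unions

We finally extend the enumeration result of [10] to UCQs.

**Theorem 7.1.** *Let $Q\in(\mathbb G,\mathbb{UCQ})$ be such that every CQ in it is acyclic and free-connex acyclic. Then the minimal partial answers to $Q$ can be enumerated with linear preprocessing, constant delay, and working memory $O(\|D\|)$, both with a single wildcard and with multi-wildcards.*

Lemma 3.5 is no longer available, because matches of different CQs cannot be combined. We compare each shadow directly with all its extensions. The following lemma finds them, and it needs no admissibility assumption.

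**Lemma 7.2.** *Let $J$ be an acyclic join of relations of total size $O(m)$, and let $y_1,\dots,y_p$ be distinct variables of $J$. After linear preprocessing and with working memory $O(m)$, one can process any lexicographically increasing sequence of assignments $\alpha$ to $y_1,\dots,y_p$, listing for each the tuples of $J$ that extend it. The time for $\alpha$ is $O(1)+\tau_\alpha$, where $\sum_\alpha\tau_\alpha=O(|J|)$.*

*Proof of Theorem 7.1.* Let $A^i_P$ be the set of shadows with domain $P$ of the $i$-th CQ. It is an acyclic join by Lemma 3.3. Order the pairs $(P,i)$ by decreasing $|P|$, breaking ties arbitrarily. A shadow *belongs to* the first pair whose join contains it. Let $H_{P,i}$ be the set of minimal partial answers whose shadow belongs to $(P,i)$.

Fix $(P,i)$. Let $\mathcal J$ be the family of joins $A^{i'}_{P'}$ such that $(P',i')$ comes earlier and $P'\supseteq P$. Let $E$ be the sum of their cardinalities.

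Enumerate $A^i_P$ lexicographically. For each $\alpha$, use Lemma 7.2 to list its extensions in all joins of $\mathcal J$. If $\alpha$ itself is listed, output nothing. Otherwise, output the candidates of $\alpha$ that no listed shadow improves. All shadows that properly extend $\alpha$ are listed, so by Lemma 3.4 this enumerates $H_{P,i}$.

If nothing is listed for $\alpha$, then $\alpha$ is maximal and causes an output. So at most $E$ tuples $\alpha$ cause no output. Together with Lemma 7.2, this bounds the excess by $O(E)$.

Let $F$ be the union of the sets $H_{P',i'}$ over all earlier pairs. Each tuple of a join in $\mathcal J$ extends to a maximal shadow. That shadow belongs to an earlier pair and thus contributes to $F$. A shadow has at most $2^k$ restrictions, so $E=O(|F|)$.

By induction on the pairs, $F$ can be enumerated with constant delay and working memory $O(m)$. By Lemma 4.2, so can $F\cup H_{P,i}$. There are only constantly many pairs, which completes the proof. ∎

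Without ontologies, a union can be tractable although one of its CQs is not free-connex acyclic [5]. This does not carry over in general.

**Example 7.3.** The union of
$$q_1(x,y,u)=\exists z\,R_1(x,z)\wedge R_2(z,y)\wedge R_3(y,u)\quad\text{and}\quad q_2(x,y,u)=R_1(x,y)\wedge R_2(y,u)$$
is in $\mathsf{DelayC_{lin}}$ [5]. Add the TGD $S(z,u)\to\exists y\,R_2(z,y)\wedge R_3(y,u)$ and take databases over $\{R_1,S\}$. The minimal partial answers are the tuples $(a,*,c)$ with $(a,c)$ in the composition of $R_1$ and $S$, together with at most $|R_1|$ tuples $(a,b,*)$. Enumerating them in $\mathsf{DelayC_{lin}}$ would multiply sparse Boolean matrices in time linear in input plus output.

A TGD is *frontier-guarded* if its body is empty or has an atom that contains all frontier variables. A standard rewriting, given in the appendix, yields the following.

**Corollary 7.4.** *Theorems 5.1, 6.1, and 7.1 also hold for frontier-guarded TGDs whose bodies are acyclic.*

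## 8 Conclusions

For acyclic and free-connex acyclic CQs, we have answered the memory question of [10] positively for frontier width $1$, and reduced the memory to a sublinear amount for all guarded ontologies. We have used the strict reading of $\mathsf{CD{\circ}Lin}$. If the enumeration phase were allowed to overwrite precomputed data, then Theorem 7.1 would answer the question for all guarded ontologies and for unions, since linear memory can be reserved during preprocessing.

In the strict reading, the case $r\ge2$ remains open, and we prove no lower bounds on memory. A concrete instance is the CQ $q(x,y,z)=R(x,y)\wedge S(y,z)$ with the TGD $E(x,z)\to\exists y\,R(x,y)\wedge S(y,z)$. One must output all paths of length two, and all $E$-edges that are not bridged by such a path. Theorem 6.1 achieves this with memory $O(\sqrt{\|D\|})$. It would also be interesting to know whether the exponent $1-1/r$ can be attained with multi-wildcards.

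## A Proofs for Section 2

*Proof of Lemma 2.1.* For Point 1, remove the dangling tuples by semijoins [13]. Group each relation by the separator with its parent, and sort each group by the remaining variables. Nested loops over the nodes then produce the required order and never reach a dead end.

For Point 2, root a join tree of the schemes and $Y$ at $Y$. Going bottom-up through the other nodes, compute for each tuple the number of its extensions to the subtree below it. Delete the tuples with no extension, group the others by the separator with the parent, and sum the counts in each group. An assignment to $Y$ selects one group in each child of the root. The product of their sums is the required count. If it is positive, nested loops enumerate the extensions without dead ends.

For Point 3, root the join tree and remove dangling tuples. Compute bottom-up, for each tuple, the largest product of scores over its extensions to the subtree below it. Sort each group by this value in decreasing order. In the nested loops, the best product obtainable from the current choices can then be computed in constant time, and it does not increase along a loop. Leave each loop as soon as this product is below $\theta$. Apart from at most one failing choice per loop execution, every choice leads to an output. ∎

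## B Proofs for Section 3

*Proof of Lemma 3.1.* A *guarded set* is the empty set or a subset of the constants of a fact of $D$. There are $O(m)$ guarded sets. For an instance $F$, write $F|_S$ for its facts that use only constants from $S$. Let $D^+$ be the least superset of $D$ that contains all null-free facts of
$$C_S=\mathsf{ch}_{\mathcal O}(D^+|_S)$$
for every guarded set $S$. Every fact of $D^+$ is over a guarded set.

As in [10], we compute $D^+$ as the least model of a propositional Horn formula, which takes linear time [8]. The formula has a unit clause for each fact of $D$. For each guarded set $S$, it also has the clauses $\bigwedge F\to f$, where $F$ is a set of facts over $S$ and $f$ is a fact over $S$ entailed by $F$ and $\mathcal O$. Entailment of CQs under guarded TGDs is decidable [4]. Up to renaming, only constantly many entailment questions arise here and below.

Let $J$ be the union of the $C_S$, taken with disjoint nulls. Its null-free part is $D^+$. Every model of $\mathcal O$ that contains $D$ contains $D^+$, so $J$ maps homomorphically into it, fixing constants.

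Moreover, $J$ is a model of $\mathcal O$. Indeed, suppose that a body maps into $J$ with its guard in $C_S$. Every other body fact uses only elements of the guard. If it contains a null, it belongs to $C_S$. If it does not, it belongs to $D^+|_S\subseteq C_S$. So the head is satisfied in $C_S$. Empty bodies are handled by $C_\emptyset$. Consequently, a wildcard tuple is a partial answer exactly if some answer to $q$ on $J$ fits it.

Next we bound the constants near a null. Call a chase step *initial* if it creates nulls and maps all frontier variables to constants. We assign to each null an initial step, its *origin*, and maintain the following invariant: in every fact with a null, all nulls have the same origin, and all constants are frontier values of that origin.

The nulls created by an initial step have that step as their origin. Any other step that produces a fact with a null maps a frontier variable to a null, so its guard contains a null. Its new nulls inherit the origin of that null. All other elements of the new facts occur in the guard, so the invariant is preserved. It follows that a set of facts with nulls that is connected through shared nulls contains at most $r$ constants.

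We now define $I$ as $D^+$ together with the following gadgets. For each guarded set $S$, consider, up to renaming of nulls, all sets $H$ of at most $k$ facts such that

- every fact of $H$ contains a null;
- $H$ contains at most $r$ constants, all from $S$;
- $H$ maps homomorphically into $C_S$, fixing constants.

Add a copy of each such $H$ with fresh nulls. This takes constant time per guarded set.

The instance $I$ maps into $J$, fixing constants. Conversely, any set of at most $k$ facts of $J$ maps into $I$, fixing constants: its null-free facts are in $D^+$, and each connected set of its remaining facts has a copy among the gadgets. Homomorphisms that fix constants preserve fitting. So the same wildcard tuples are fitted by answers to $q$ on $I$ and on $J$. ∎

*Proof of Lemma 3.2.* For each atom $v$ of $p$, let $X_v$ be the set of its answer variables and $R_v$ the projection of $p(I)$ to $X_v$. Since $p$ is acyclic, these relations can be computed in linear time by semijoins [13], and a join tree of $p$ is a join tree for them. Each tuple of $R_v$ consists of elements of a fact to which $v$ is mapped. Clearly, $p(I)$ is contained in the join.

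Conversely, let $h$ be in the join. Take a join tree of $p$ extended by an atom on $X$, and root it at that atom. The subtree at a child $v$ of the root shares with the rest of the tree only the variables $X_v$. Since $h|_{X_v}\in R_v$, this restriction extends to a homomorphism of the atoms of that subtree. These homomorphisms are compatible, and their union shows that $h\in p(I)$. ∎

## C Proofs for Section 7

*Proof of Lemma 7.2.* For $0\le j\le p$, let $J_j$ be the set of tuples of $J$ that agree with the current assignment $\alpha$ on $y_1,\dots,y_j$. We maintain the family $D_j$ of the projections of $J_j$ to the schemes. It has size $O(\min(m,|J_j|))$, it has no dangling tuples, and its join is $J_j$.

Each relation in $D_j$ is indexed by each of its separators and by each of its variables. The possible values are numbered during preprocessing, so an index is an array of $O(m)$ heads of linked lists. The family $D_0$ is precomputed.

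To build $D_j$ from $D_{j-1}$, root the join tree at a scheme that contains $y_j$, and select the tuples with value $\alpha(y_j)$. Then move away from the root. In each child, select the tuples whose separator value occurs in a selected tuple of the parent. Each value is treated only once, which can be checked in the new index. Since $D_{j-1}$ has no dangling tuples, the result is exactly $D_j$, and the time is $O(1+|J_j|)$. Erasing $D_j$ later takes the same time, and we charge it to the construction.

When a new assignment first differs from its predecessor at $y_j$, we erase and rebuild $D_j,\dots,D_p$. For the first assignment we build all of them. We then list $J_p$ from $D_p$ by nested loops, in time $O(1+|J_p|)$.

The assignments arrive in lexicographic order, so $D_j$ is built at most once for each prefix of length $j$. Distinct prefixes of the same length have disjoint sets $J_j$. Apart from constant time per assignment, the total time is therefore $O(|J|)$. ∎

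*Proof of Corollary 7.4.* Take a TGD with a nonempty body. Root a join tree of the body at an atom that contains the frontier variables. For each other atom $a$, introduce an atom $H_a$ with a fresh relation symbol, whose arguments are the variables that $a$ shares with its parent.

Replace the TGD by one rule for each body atom $a$. Its body consists of $a$ and the atoms $H_b$ for the children $b$ of $a$. Its head is $H_a$, or the original head if $a$ is the root. These rules are guarded, and the frontier width is unchanged.

Every model of the new ontology is a model of the old one. Every model of the old ontology becomes a model of the new one when the fresh symbols are given their least interpretation. So the two ontologies yield the same partial answers. ∎
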